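\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\Pro}{\operatorname{\mathbb{P}}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Lh}{\hat{\mathcal{L}}}
\newcommand{\Lp}{\mathcal{L}_{\mathcal{D}}}
\newcommand{\Lt}{\hat{\mathcal{L}}^{\mathrm{tr}}}
\newcommand{\ts}{\theta_\star}
\newcommand{\eps}{\varepsilon}
\newcommand{\Cl}{C_{\log}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sketch}{\noindent\textbf{Proof sketch:} }

\title{Learning Nonlinear Dynamical Systems\\ without Nets, Peeling or Chaining}
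\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the problem of learning a stable nonlinear system
$h_{t+1}=\phi(h_t,z_t;\ts)+w_t$ from one trajectory. Sattar and Oymak showed that, under
one-point convexity, gradient descent converges linearly to $\ts$ up to an error
proportional to the noise level. We give a short, self-contained proof of this theorem.
Their peeling, covering and generic chaining arguments are replaced by one scalar Chernoff
bound and one application of Fubini's theorem to a scale-invariant measure. The proof gives
a slightly better convergence rate and success probability, and it also covers the refined
theorem for separable systems. The printed statement needs two small corrections, in the
choice of the mixing time and in the minimal sample size. We show by example that both are
necessary.
\end{abstract}

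\section{Introduction}
Nonlinear state equations model controlled physical processes and recurrent neural
networks, and their parameters are usually fitted by gradient descent on an observed
trajectory. This procedure is hard to analyze because the samples are dependent, the loss
is nonconvex, and every iteration reuses the same data. We consider systems of the form
\begin{equation}\label{eq:system}
h_{t+1}=\phi(h_t,z_t;\ts)+w_t,\qquad h_0=0,
\end{equation}
with state $h_t\in\R^n$, excitation $z_t$, noise $w_t\in\R^n$ and unknown parameter
$\ts\in\R^d$. Any fixed feedback policy is absorbed into $\phi$.

The main theorem of Sattar and Oymak \cite[Theorem 5.2]{SO} says that gradient descent,
started in a ball of radius $r$ around $\ts$, converges linearly to an error of order
$\sigma_0\sqrt{d/N}$, up to a logarithm. Here $N$ is the trajectory length divided by a
mixing time, and $\sigma_0$ is the gradient noise \emph{at $\ts$}. The noise elsewhere in
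the ball can be much larger, so the empirical gradient has to be controlled at every
distance from $\ts$ with the accuracy appropriate to that distance. To do this, \cite{SO}
cuts the ball into shells, builds a net in each shell, applies a generic chaining bound
from \cite{Oymak18} at every net point, and takes a union bound over points, shells and
sub-trajectories.

\medskip
\noindent\textbf{Contributions:} We prove the theorem from first principles.

\noindent$\bullet$ \textbf{Uniform convergence from one integral:} We weight the parameter
$\theta$ by $\|\theta-\ts\|^{-d}$, cut off near $\ts$. By Fubini's theorem, the pairs
(parameter, direction) at which the gradient deviates have small weighted volume. A large
deviation at a single point would force a whole product of balls to consist of such pairs,
and the weighted volume of that product is bounded below independently of the scale. This
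argument (Lemma~\ref{lem:volume}) replaces the shells, the nets and the chaining bound.

\noindent$\bullet$ \textbf{A direct route to identification:} Since only scalar tails are
needed, Jensen's inequality handles the whole trajectory at once, and no uniform theorem
for i.i.d.\ data has to be proved first. The truncation error is a geometric series. The
analysis of gradient descent is one triangle inequality, with no case distinction.

\noindent$\bullet$ \textbf{The precise statement:} Theorem~\ref{thm:general} is a bound for
arbitrary mixing time, sample size and confidence level. It yields Theorems 5.2 and 5.3 of
\cite{SO} with two corrections, which the original proof also requires. The condition
$N\ge d$ must be stated, and for non-separable systems a factor $n$ inside the logarithm
defining the mixing time must be $n^{3/2}$. The theorem is false without either one.

\medskip
\noindent\textbf{Organization:} \S\ref{sec:setup} describes the model and the optimization
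step. \S\ref{sec:volume} presents the volume argument, and \S\ref{sec:traj} applies it to a
trajectory. The main results are in \S\ref{sec:main}, followed by related work in
\S\ref{sec:related} and conclusions in \S\ref{sec:concl}. Appendix~\ref{app:proofs}
contains complete proofs and Appendix~\ref{app:examples} contains the two examples. All
references to statements of \cite{SO} are to its arXiv version.

\medskip
\noindent\textbf{Notations:} $\|\cdot\|$ is the Euclidean norm of a vector or the spectral
norm of a matrix, and $\Bc^d(x,s)$ is the closed ball with center $x$ and radius $s$. We
fix $r>0$ and write $\Bc=\Bc^d(\ts,r)$. The Lipschitz constant of a map $F$ on $\Bc$ is
$\Lip(F)\in[0,\infty]$. For a random vector $X$, let
$\|X\|_{\psi_1}=\sup_{\|v\|=1}\sup_{k\ge1}k^{-1}(\E|\langle v,X\rangle|^k)^{1/k}$. The
symbols $\vee$ and $\wedge$ denote maximum and minimum.

\section{Problem Setup}\label{sec:setup}
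The pairs $(z_t,w_t)$ are i.i.d. Fix integers $L\ge1$ and $T\ge2L$, and put
$N=\lfloor(T-L)/L\rfloor$. The sample at time $t$ is $x_t=(h_{t+1},h_t,z_t)$, and a sample
$x=(y,h,z)$ has loss $\Lc(\theta,x)=\frac12\|y-\phi(h,z;\theta)\|^2$. Let $\Dc$ be the law
of $x_{L-1}$. The empirical and auxiliary losses are
\[
\Lh(\theta)=\frac1{T-L}\sum_{t=L}^{T-1}\Lc(\theta,x_t),\qquad
\Lp(\theta)=\E_{x\sim\Dc}\Lc(\theta,x),
\]
and the algorithm is $\theta_{\tau+1}=\theta_\tau-\eta\nabla\Lh(\theta_\tau)$. As in
\cite{SO}, $\phi$ is differentiable in $\theta$, all maps are measurable, and
$\nabla\Lp(\theta)=\E\nabla\Lc(\theta,x)$. Assumptions~\ref{as:stable}--\ref{as:subexp}
below are those of \cite{SO}, with the same numbers. Assumption~\ref{as:deriv} is the
remaining hypothesis of their Theorems 5.1 and 5.2.

\subsection{Assumptions on the System}
\begin{assumption}[Stability]\label{as:stable}
There are $C_\rho\ge1$ and $\rho\in(0,1)$ such that any two runs of the recursion
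\eqref{eq:system} with the same excitation and noise, one started at $h$ and the other at
$0$, are at distance at most $C_\rho\rho^t\|h\|$ after $t$ steps.
\end{assumption}

\begin{assumption}[Boundedness]\label{as:bounded}
There are $B,\sigma>0$ such that, with probability at least $1-p_0$, the bounds
$\|\phi(0,z_t;\ts)\|\le B\sqrt n$ and $\|w_t\|_\infty\le\sigma$ hold for all $0\le t<T$.
\end{assumption}

\subsection{Optimization under One-Point Convexity}
\begin{assumption}[One-point convexity and smoothness]\label{as:opc}
There are $\beta\ge\alpha>0$ such that, on $\Bc$,
\[
\langle\theta-\ts,\nabla\Lp(\theta)\rangle\ge\alpha\|\theta-\ts\|^2,\qquad
\|\nabla\Lp(\theta)\|\le\beta\|\theta-\ts\|.
\]
\end{assumption}

Under this assumption, identification reduces to a single inequality between gradients.

\begin{lemma}[Perturbed gradient descent]\label{lem:gd}
Suppose Assumption~\ref{as:opc} holds. Let $\xi,K,\sigma_0>0$ satisfy $\sigma_0\le Kr$,
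$\xi K\le\alpha/4$ and
\begin{equation}\label{eq:goal}
\|\nabla\Lh(\theta)-\nabla\Lp(\theta)\|\le\xi\,(\sigma_0+K\|\theta-\ts\|)
\qquad\text{for all }\theta\in\Bc.
\end{equation}
Then, for all $\theta_0\in\Bc$, $0<\eta\le\alpha/\beta^2$ and $\tau\ge0$,
\begin{equation}\label{eq:rate}
\|\theta_\tau-\ts\|\le\Big(1-\frac{\eta\alpha}4\Big)^\tau\|\theta_0-\ts\|
+\frac{4\xi\sigma_0}\alpha .
\end{equation}
\end{lemma}

\sketch A gradient step on $\Lp$ shrinks the distance to $\ts$ by the factor
$1-\eta\alpha/2$. Half of this gain absorbs the part of \eqref{eq:goal} that grows with the
distance. See \S\ref{pf:gd}.

\section{Uniform Convergence from a Volume Bound}\label{sec:volume}
To prove \eqref{eq:goal} we have a crude continuity bound and a tail bound at each fixed
parameter.

\begin{assumption}[Lipschitz gradients]\label{as:lip}
There is $L_\Dc>0$ such that $\Lip(\nabla\Lp)\le L_\Dc$ and, for $N$ independent samples
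$x^{(i)}\sim\Dc$, we have
$\Lip\big(\frac1N\sum_{i=1}^N\nabla\Lc(\cdot,x^{(i)})\big)\le L_\Dc$ with probability at
least $1-p_0$.
\end{assumption}

\begin{assumption}[Subexponential gradient noise]\label{as:subexp}
There are $K,\sigma_0>0$ such that, for $x\sim\Dc$ and each $\theta\in\Bc$,
\[
\|\nabla\Lc(\theta,x)-\nabla\Lp(\theta)\|_{\psi_1}\le\sigma_0+K\|\theta-\ts\|.
\]
\end{assumption}

The following lemma is the core of the paper. It turns a scalar tail bound into a uniform
vector bound with the same dependence on $\|\theta-\ts\|$. It assumes no independence.

\begin{lemma}[Volume bound]\label{lem:volume}
Let $0<a\le r$, $b>0$, $\gamma\in(0,1)$ and $R(\theta)=a\vee\|\theta-\ts\|$. Let
$F:\Bc\to\R^d$ be a jointly measurable random map such that
\[
\Pro\big(\langle v,F(\theta)\rangle>bR(\theta)\big)\le q
\qquad\text{for each fixed }\theta\in\Bc\text{ and }\|v\|\le1 .
\]
Then, with probability at least $1-q\,(3/\gamma)^d\,(1+d\log(r/a))$,
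\[
\|F(\theta)\|\le3\big(b+2\gamma\Lip(F)\big)R(\theta)\qquad\text{for all }\theta\in\Bc .
\]
\end{lemma}

\sketch Under the measure $R(\theta)^{-d}\,\mathrm d\theta\,\mathrm dv$, the pairs
$(\theta,v)$ have total mass $1+d\log(r/a)$. Every pair has a nearby product of balls of
mass at least $(\gamma/3)^d$. With the stated probability, the pairs violating the scalar
bound have too little mass to fill any of these products. See \S\ref{pf:volume}.

\medskip
The weight is what makes the bound noise sensitive. With plain Lebesgue measure, or with a
single uniform net, the factor $1+d\log(r/a)$ would be $(r/a)^d$. We will take
$a=\sigma_0/K$, so $\log(Kr/\sigma_0)$ would then enter both the sample size and the final
error.

\section{Gradients along a Single Trajectory}\label{sec:traj}
As in \cite{Oymak19,SO}, we compare each sample with one that remembers only the last $L$
inputs.

\begin{definition}[Truncated samples]\label{def:trunc}
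For $s\le t$, let $h_t^{[s]}$ be the state at time $t$ when \eqref{eq:system} is restarted
from $0$ at time $s$, with unchanged excitation and noise. For $t\ge L$, put
$\bar h_t=h_t^{[t-L+1]}$ and $\bar x_t=(\phi(\bar h_t,z_t;\ts)+w_t,\bar h_t,z_t)$. The
truncated loss is
\[
\Lt(\theta)=\frac1{T-L}\sum_{t=L}^{T-1}\Lc(\theta,\bar x_t).
\]
\end{definition}

The sample $\bar x_t$ is the same function of $(z_s,w_s)_{t-L<s\le t}$ as $x_{L-1}$ is of
$(z_s,w_s)_{0\le s<L}$. Split $\{L,\dots,T-1\}$ into its residue classes $I_1,\dots,I_L$
modulo $L$. Within a class the input windows are disjoint, so the samples
$(\bar x_t)_{t\in I_j}$ are i.i.d.\ with law $\Dc$. Each class has $N$ or $N+1$ elements,
and at most $L-1$ classes have $N+1$.

For $\sigma_0\le Kr$ and $\delta\in(0,1)$, define
\begin{equation}\label{eq:eps}
\Cl=\log\Big(3\Big(1+\frac{L_\Dc N}K\Big)\Big),\qquad
m=d\,\Cl+\log\frac{1+d\log(Kr/\sigma_0)}\delta,\qquad
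\eps=\sqrt{\frac mN}\vee\frac mN .
\end{equation}

\begin{theorem}[Convergence of the truncated gradient]\label{thm:unif}
Suppose Assumptions~\ref{as:lip} and \ref{as:subexp} hold and $\sigma_0\le Kr$. With
probability at least $1-(2L-1)p_0-\delta$, for all $\theta\in\Bc$,
\[
\|\nabla\Lt(\theta)-\nabla\Lp(\theta)\|\le108\,\eps\,(\sigma_0+K\|\theta-\ts\|).
\]
\end{theorem}

\sketch By Jensen's inequality, the exponential moment of an average of $L$ class sums is
at most the largest exponential moment of one class sum. This gives the scalar tail needed
in Lemma~\ref{lem:volume}. See \S\ref{pf:unif}.

\medskip
It remains to undo the truncation. Call a possible value of $(z_t,w_t)$ \emph{admissible}
if it obeys the two bounds in Assumption~\ref{as:bounded}. Let $\mathcal Z$ be the set of
admissible excitations, and let $\mathcal H$ be the convex hull of the states reached from
$0$ by at most $T$ admissible inputs. Write $\phi_k$ for the $k$th entry of $\phi$.

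\begin{assumption}[Derivative bounds]\label{as:deriv}
There are $C_\phi,D_\phi>0$ such that $\|\nabla_\theta\phi_k\|\le C_\phi$ and
$\|\nabla_h\nabla_\theta\phi_k\|\le D_\phi$ on $\mathcal H\times\mathcal Z\times\Bc$, for
$1\le k\le n$.
\end{assumption}

To match the notation of \cite{SO}, fix any absolute constant $c_0>0$ and set
\[
\beta_+=\frac{C_\rho(B+\sigma)}{1-\rho},\qquad
K_\phi=\frac2{c_0}\,\beta_+D_\phi\Big(\frac\sigma{\sigma_0}\vee\frac{C_\phi}K\Big).
\]

\begin{theorem}[Cost of truncation]\label{thm:trunc}
Suppose Assumptions~\ref{as:stable}, \ref{as:bounded} and \ref{as:deriv} hold. With
probability at least $1-p_0$, for all $\theta\in\Bc$,
\[
\|\nabla\Lh(\theta)-\nabla\Lt(\theta)\|
\le c_0K_\phi\,n^{3/2}\rho^{L-1}(\sigma_0+K\|\theta-\ts\|).
\]
\end{theorem}

\sketch Moving the restart time forward one step at a time bounds $\|h_t-\bar h_t\|$ by a
geometric series. The mean value inequality transfers this bound to the gradients. See
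\S\ref{pf:trunc}.

\section{Main Results}\label{sec:main}
\subsection{Identification of Nonlinear Systems}
Combining the preceding statements gives a bound with explicit constants.

\begin{theorem}[General bound]\label{thm:general}
Suppose Assumptions~\ref{as:stable}--\ref{as:deriv} hold and $\sigma_0\le Kr$. Let
$\delta\in(0,1)$, let $\eps$ be as in \eqref{eq:eps}, and suppose
\[
\xi:=108\,\eps+c_0K_\phi\,n^{3/2}\rho^{L-1}\le\frac\alpha{4K}.
\]
Then, with probability at least $1-2Lp_0-\delta$, the bound \eqref{eq:rate} holds for all
$\theta_0\in\Bc$, $0<\eta\le\alpha/\beta^2$ and $\tau\ge0$.
\end{theorem}

\begin{proof}
Adding Theorems~\ref{thm:unif} and \ref{thm:trunc} gives \eqref{eq:goal}. Apply
Lemma~\ref{lem:gd}.
\end{proof}

The theorem of Sattar and Oymak is the case $\delta=\log(Kr/\sigma_0)e^{-100d}$. The
substitution is carried out in \S\ref{pf:main}.

\begin{theorem}[Non-asymptotic identification]\label{thm:main}
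There is a constant $c$, depending only on $c_0$, with the following property. Suppose
Assumptions~\ref{as:stable}--\ref{as:deriv} hold, $\sigma_0\le Kr/e$, and
\begin{equation}\label{eq:LN}
L\ge1+\frac{\log\big(C_\rho K_\phi\,n^{3/2}\sqrt{N/d}\big)}{1-\rho},\qquad
N\ge d\vee\frac{c^2K^2\Cl^2\,d}{\alpha^2}.
\end{equation}
Let $\eta=\alpha/(16\beta^2)$. Then, with probability at least
$1-2Lp_0-\log(Kr/\sigma_0)e^{-100d}$, for all $\theta_0\in\Bc$ and $\tau\ge0$,
\begin{equation}\label{eq:main}
\|\theta_\tau-\ts\|\le\Big(1-\frac{\alpha^2}{64\beta^2}\Big)^\tau\|\theta_0-\ts\|
+\frac{c\,\sigma_0}\alpha\,\Cl\sqrt{\frac dN}.
\end{equation}
\end{theorem}

The conclusion is slightly stronger than that of \cite[Theorem 5.2]{SO}, which has $128$ in
place of $64$ and an extra factor $L$ in front of $e^{-100d}$. If $N\ge d\,\Cl$, the same
substitution gives $\sqrt{\Cl}$ in place of $\Cl$. The condition $\sigma_0\le Kr/e$ is
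their $\sigma_0\lesssim Kr$. The constant must be below $1$ for $\log(Kr/\sigma_0)$ to be
positive, and any such constant works after changing $c$.

The hypotheses differ from the printed ones in two places.
Appendix~\ref{app:examples} shows that the printed conclusion fails if either change is
omitted.

\noindent$\bullet$ \textbf{The power of $n$:} The mixing time in \cite{SO} is the ceiling
of the expression in \eqref{eq:LN}, with $n$ in place of $n^{3/2}$. The proof of their
Theorem 4.7 bounds a sum of $n$ vectors by $\sqrt n$ times the largest norm. This is valid
for orthogonal vectors, as in separable systems, but not in general. The correction adds
$\log n/(2(1-\rho))$ to the lower bound on $L$.

\noindent$\bullet$ \textbf{The condition $N\ge d$:} This is a hypothesis of
\cite[Lemma A.2]{SO}, on which their proof relies, but it is not repeated in their theorem.
It follows from the other bound on $N$ whenever $K\gtrsim\alpha$, as in both of their
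applications.

\subsection{Separable Systems}
The system is \emph{separable} if $\theta$ consists of $n$ blocks
$\theta[k]\in\R^{\bar d}$, where $\bar d=d/n$, and $\phi_k$ depends on $\theta$ only through
$\theta[k]$. The loss is then the sum of the coordinate losses
$\frac12(y[k]-\phi_k(h,z;\theta[k]))^2$, and gradient descent acts on each block
separately. In this case the mixing time printed in \cite[Theorem 5.3]{SO} is more than
enough.

\begin{theorem}[Separable systems]\label{thm:sep}
Let the system be separable and satisfy Assumptions~\ref{as:stable}, \ref{as:bounded} and
\ref{as:deriv}. Suppose that each coordinate loss satisfies
Assumptions~\ref{as:opc}--\ref{as:subexp} on $\Bc^{\bar d}(\ts[k],r)$, that
$\sigma_0\le Kr/e$, and that \eqref{eq:LN} holds with $(\bar d,n^{1/2})$ in place of
$(d,n^{3/2})$. Let $\eta=\alpha/(16\beta^2)$. Then, with probability at least
$1-2Lnp_0-n\log(Kr/\sigma_0)e^{-100\bar d}$, for all $\theta_0\in\Bc$, $\tau\ge0$ and
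$1\le k\le n$,
\[
\|\theta_\tau[k]-\ts[k]\|\le
\Big(1-\frac{\alpha^2}{64\beta^2}\Big)^\tau\|\theta_0[k]-\ts[k]\|
+\frac{c\,\sigma_0}\alpha\,\Cl\sqrt{\frac{\bar d}N}.
\]
\end{theorem}

\sketch Apply the proof of Theorem~\ref{thm:main} to each block. See \S\ref{pf:main}.

\section{Related Work}\label{sec:related}
The theorem, its assumptions, and the plan of comparing $\Lh$ with $\Lp$ through $\Lt$ are
due to Sattar and Oymak \cite{SO}. The truncated states come from \cite{Oymak19}, and our
geometric series is an unrolled form of the induction in \cite[Lemma 4.2]{SO}. We know of
no other proof of the theorem under these assumptions. Other work on learning from one
trajectory treats generalized linear dynamics \cite{FRS,JKNN}, or the prediction error of a
global empirical risk minimizer \cite{ZT,WT}. Some of these results depend more mildly on
the mixing time, but they do not cover gradient descent on a general one-point convex loss.

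Uniform convergence of gradients is proved with nets in \cite{MBM} and with Rademacher
complexity in \cite{FSS}. Wang \cite{Wang} gives a compact net argument which, like ours,
applies a scalar tail bound to pairs of a parameter and a direction. These bounds do not
improve near the minimizer. Closest to Theorem~\ref{thm:unif}, apart from \cite{SO}, is the
localized bound of Xu and Zeevi \cite{XZ}. It uses peeling and generic chaining, and it
assumes subexponential gradient \emph{increments}, which are not available here.

Several of our steps are borrowed. Lemma~\ref{lem:gd} is the population-to-sample argument
of Balakrishnan, Wainwright and Yu \cite{BWY}, with an error that depends on the distance,
as in \cite{SO,XZ}. The use of Jensen's inequality for dependent sums is due to Hoeffding
\cite[\S5]{Hoeffding}. Lemma~\ref{lem:extra}, which is needed only when $L$ does not divide
$T$, is a case of the concentration point argument of Montgomery-Smith \cite{MS}.

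Controlling a supremum by an integral is also an old idea, found in the
Garsia--Rodemich--Rumsey lemma \cite{GRR}, the method of mixtures \cite{Robbins} and
PAC-Bayesian bounds \cite{Catoni}. Shrinking a convex body toward one of its points to get
a volume bound is the device of Blum and Kalai \cite{BK}. Our contribution is to combine
these with the weight $R(\theta)^{-d}$, so that one integral handles all scales, parameters
and directions. We have not seen Lemma~\ref{lem:volume} elsewhere.

\section{Conclusions}\label{sec:concl}
Noise-sensitive identification of a stable nonlinear system follows from a Chernoff bound,
a volume comparison, a geometric series and a contraction. The data enter
Lemma~\ref{lem:volume} only through a scalar tail bound and a Lipschitz constant. A sharper
scalar inequality, for instance one that uses martingale structure in the noise, could
therefore be substituted without changing the uniformity argument.

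\appendix
\section{Proofs of the Main Results}\label{app:proofs}
Throughout this appendix we translate the parameter so that $\ts=0$.

\subsection{Proof of Lemma~\ref{lem:gd}}\label{pf:gd}
For $\theta\in\Bc$, Assumption~\ref{as:opc} and $\eta\beta^2\le\alpha$ give
\[
\|\theta-\eta\nabla\Lp(\theta)\|^2\le(1-2\eta\alpha+\eta^2\beta^2)\|\theta\|^2
\le(1-\eta\alpha/2)^2\|\theta\|^2 .
\]
Note that $\eta\alpha\le1$. By the triangle inequality, \eqref{eq:goal} and
$\xi K\le\alpha/4$,
\[
\|\theta-\eta\nabla\Lh(\theta)\|\le\Big(1-\frac{\eta\alpha}4\Big)\|\theta\|
+\frac{\eta\alpha}4\cdot\frac{4\xi\sigma_0}\alpha .
\]
Since $4\xi\sigma_0/\alpha\le\sigma_0/K\le r$, the right side is at most $r$. So the
iterates stay in $\Bc$, and iterating the inequality gives \eqref{eq:rate}. \qed

\subsection{Proof of Lemma~\ref{lem:volume}}\label{pf:volume}
Normalize Lebesgue measure on $\R^d$ so that a ball of radius $s$ has volume $s^d$. On
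$\Bc\times\Bc^d(0,1)$, let $\mu$ be the measure
$R(\theta)^{-d}\,\mathrm d\theta\,\mathrm dv$. Its total mass is
\[
1+d\int_a^r s^{-d}s^{d-1}\,\mathrm ds=1+d\log(r/a).
\]
Call $(\theta,v)$ \emph{bad} if $\langle v,F(\theta)\rangle>bR(\theta)$. By Fubini's
theorem, the expected mass of the bad pairs is at most $q(1+d\log(r/a))$. By Markov's
inequality, their mass is less than $(\gamma/3)^d$ with the stated probability. Assume that
this event occurs.

Take any $\theta\in\Bc$. Write $R=R(\theta)$ and $F(\theta)=\|F(\theta)\|u$ with $\|u\|=1$,
and let
\[
U=\Bc^d\big((1-\gamma)\theta,\gamma R\big),\qquad V=\Bc^d(2u/3,1/3).
\]
Every $\theta'\in U$ has $R(\theta')\le R\le r$ and $\|\theta'-\theta\|\le2\gamma R$. Every
$v\in V$ has $\|v\|\le1$ and $\langle v,u\rangle\ge1/3$. Hence
$\mu(U\times V)\ge R^{-d}(\gamma R)^d3^{-d}=(\gamma/3)^d$, so some pair
$(\theta',v)\in U\times V$ is not bad. For this pair,
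\[
\tfrac13\|F(\theta)\|\le\langle v,F(\theta)\rangle
\le\langle v,F(\theta')\rangle+2\gamma R\Lip(F)\le\big(b+2\gamma\Lip(F)\big)R,
\]
as required. \qed

\subsection{Proof of Theorem~\ref{thm:unif}}\label{pf:unif}
We apply Lemma~\ref{lem:volume} to $F=\nabla\Lt-\nabla\Lp$ with
\[
a=\sigma_0/K,\qquad b=24K\eps,\qquad q=e^{-m},\qquad\gamma=(1+L_\Dc N/K)^{-1}.
\]
By \eqref{eq:eps}, the failure probability in that lemma is exactly $\delta$.

\medskip
\noindent$\bullet$ \textbf{Scalar tail:} Fix $\theta\in\Bc$ and $\|v\|\le1$, and let
$X_t=\langle v,\nabla\Lc(\theta,\bar x_t)-\nabla\Lp(\theta)\rangle/(2KR(\theta))$. Then
$\E X_t=0$, and Assumption~\ref{as:subexp} gives $\E|X_t|^k\le k^k\le e^kk!$. With
$\lambda=(\eps\wedge1)/6$, it follows that
$\E e^{\lambda X_t}\le1+\sum_{k\ge2}(e\lambda)^k\le e^{15\lambda^2}$. By Jensen's
inequality, independence within each class, and $|I_j|\le2N$,
\[
\E\exp\Big(\frac\lambda L\sum_{t=L}^{T-1}X_t\Big)
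\le\frac1L\sum_{j=1}^L\E\exp\Big(\lambda\sum_{t\in I_j}X_t\Big)\le e^{30\lambda^2N}.
\]
If $\langle v,F(\theta)\rangle>bR(\theta)$, then $\frac1L\sum_tX_t>12\eps N$, because
$T-L\ge LN$. Since $30\lambda\le5\eps$ and $6\lambda\eps N=m$, Markov's inequality gives
\[
\Pro\big(\langle v,F(\theta)\rangle>bR(\theta)\big)
\le e^{30\lambda^2N-12\lambda\eps N}\le e^{-7\lambda\eps N}\le e^{-m}.
\]

\noindent$\bullet$ \textbf{Lipschitz constant:} In each class, the sum of the first $N$
maps $\nabla\Lc(\cdot,\bar x_t)$ is $NL_\Dc$-Lipschitz with probability at least $1-p_0$,
by Assumption~\ref{as:lip}. If $L$ divides $T$, there are no other terms. Otherwise
$L\ge2$, and we may assume $p_0<1/3$, since the theorem is vacuous if $(2L-1)p_0\ge1$. Each
of the at most $L-1$ remaining terms is then $4NL_\Dc$-Lipschitz with probability at least
$1-p_0$, by Lemma~\ref{lem:extra} below. In either case, with probability at least
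$1-(2L-1)p_0$, we have $\Lip(\nabla\Lt)\le5L_\Dc$ and so $\Lip(F)\le6L_\Dc$.

\medskip
\noindent$\bullet$ \textbf{Conclusion:} Since $m\ge1$, we have
$\gamma L_\Dc\le K/N\le K\eps$. Lemma~\ref{lem:volume} now gives
$\|F(\theta)\|\le3(24+12)K\eps R(\theta)\le108\,\eps\,(\sigma_0+K\|\theta\|)$ for all
$\theta\in\Bc$. \qed

\medskip
The proof in \cite{SO} tacitly takes $T$ to be a multiple of $L$. The next lemma, whose
argument is from \cite{MS}, serves only to cover the other values of $T$.

\begin{lemma}[A single summand]\label{lem:extra}
Let $G_1,\dots,G_N$ be i.i.d.\ random maps on $\Bc$ with partial sums $S_j$. If
$\Pro(\Lip(S_N)\le A)\ge1-p>2/3$, then $\Pro(\Lip(G_1)\le4A)\ge1-p$.
\end{lemma}

\begin{proof}
Conditioning on $S_N-S_j$ gives deterministic maps $s_j$, with $s_N=0$, such that
$\Pro(\Lip(S_j-s_j)\le A)\ge1-p$. For $j<N$, the three maps $S_{j+1}-s_{j+1}$, $S_j-s_j$
and $G_{j+1}-s_1$ are therefore simultaneously $A$-Lipschitz with positive probability.
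Hence $\Lip(s_{j+1}-s_j-s_1)\le3A$. Summing over $1\le j<N$ gives
$N\Lip(s_1)\le3(N-1)A$. Finally, $\Lip(G_1)\le\Lip(G_1-s_1)+3A$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:trunc}}\label{pf:trunc}
Work on the event of Assumption~\ref{as:bounded}, and fix $L\le t<T$. At time $s+1$, the
runs restarted at times $s$ and $s+1$ are in the states $\phi(0,z_s;\ts)+w_s$ and $0$.
After that they receive the same inputs. By Assumption~\ref{as:stable},
\[
\|h_t-\bar h_t\|\le\sum_{s=0}^{t-L}\|h_t^{[s]}-h_t^{[s+1]}\|
\le\sum_{s=0}^{t-L}C_\rho\rho^{t-s-1}(B+\sigma)\sqrt n
\le\beta_+\sqrt n\,\rho^{L-1}=:\Delta .
\]
Let $f_k(\theta)=\phi_k(h_t,z_t;\theta)-\phi_k(h_t,z_t;0)-w_t[k]$ be the $k$th residual,
and define $\bar f_k$ in the same way with $\bar h_t$. Then
$\nabla\Lc(\theta,x_t)=\sum_kf_k\nabla f_k$ and
$\nabla\Lc(\theta,\bar x_t)=\sum_k\bar f_k\nabla\bar f_k$. Both $h_t$ and $\bar h_t$ lie in
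the convex set $\mathcal H$, so Assumption~\ref{as:deriv} gives
$\|\nabla f_k\|,\|\nabla\bar f_k\|\le C_\phi$ and
$\|\nabla f_k-\nabla\bar f_k\|\le D_\phi\Delta$ on $\Bc$. Since
$f_k(0)=\bar f_k(0)=-w_t[k]$, the mean value inequality gives
$|f_k|\le\sigma+C_\phi\|\theta\|$ and $|f_k-\bar f_k|\le D_\phi\Delta\|\theta\|$. Therefore
\begin{equation}\label{eq:coord}
\begin{aligned}
\|f_k\nabla f_k-\bar f_k\nabla\bar f_k\|
&\le|f_k|\,\|\nabla f_k-\nabla\bar f_k\|+|f_k-\bar f_k|\,\|\nabla\bar f_k\|\\
&\le D_\phi\Delta\,(\sigma+2C_\phi\|\theta\|)
\le c_0K_\phi\sqrt n\,\rho^{L-1}(\sigma_0+K\|\theta\|).
\end{aligned}
\end{equation}
Sum over $1\le k\le n$ and average over $t$. \qed

\subsection{Proofs of Theorems~\ref{thm:main} and \ref{thm:sep}}\label{pf:main}
Take $\delta=\log(Kr/\sigma_0)e^{-100d}$. We may assume $\delta<1$. Since
$\log(Kr/\sigma_0)\ge1$ and $\Cl\ge1$,
\[
m\le d\,\Cl+100d+\log(1+d)\le102\,d\,\Cl .
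\]
As $N\ge d$, this gives $\eps\le102\,\Cl\sqrt{d/N}$. The bound on $L$ and the inequality
$\rho\le e^{-(1-\rho)}$ give $K_\phi n^{3/2}\rho^{L-1}\le\sqrt{d/N}$. Hence
$4\xi\le c\,\Cl\sqrt{d/N}$ with $c=4(108\cdot102+c_0)$, and the bound on $N$ makes this at
most $\alpha/K$. Theorem~\ref{thm:general} with $\eta=\alpha/(16\beta^2)$ now gives
\eqref{eq:main}.

For Theorem~\ref{thm:sep}, fix $k$. Lemma~\ref{lem:gd} and Theorem~\ref{thm:unif} use only
Assumptions~\ref{as:opc}--\ref{as:subexp} about the loss, so they apply to the $k$th
coordinate loss in dimension $\bar d$. Its truncation error is bounded by \eqref{eq:coord}
with no sum over $k$, so $n^{3/2}$ becomes $n^{1/2}$. The preceding paragraph then gives
the bound for block $k$, and a union bound over $k$ finishes the proof. \qed

\section{Necessity of the Two Corrections}\label{app:examples}
Nothing in this appendix is used in the proofs above. The printed conclusion of
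\cite[Theorem 5.2]{SO} is \eqref{eq:main} with $128$ in place of $64$ and some absolute
constant $c$, with failure probability $2Lp_0+L\log(Kr/\sigma_0)e^{-100d}$. In both
examples $\ts=0$, $z_t\equiv1$, $Kr/\sigma_0=3$, and $p_0>0$ can be taken arbitrarily
small.

\subsection{The Power of $n$}
We show that $n^{3/2}$ in \eqref{eq:LN} cannot be replaced by $n^\kappa$ for any
$\kappa<3/2$. The printed choice is $\kappa=1$. Let $d=1$, $r=3$, $L=2$, $w_t\equiv0$ and
\[
\phi(h,z;\theta)=\tfrac12(h+z\one)+\theta\,\big(z-\one^\top h/n\big)\one ,
\]
where $\one\in\R^n$ is the all-ones vector. Then $h_t=(1-2^{-t})\one$ and
$\Lc(\theta,x_t)=\frac12n4^{-t}\theta^2$. All six assumptions hold with
\[
C_\rho=B=\sigma=1,\quad\rho=\tfrac12,\quad C_\phi=6,\quad D_\phi=n^{-1/2},\quad
\alpha=\beta=L_\Dc=K=\sigma_0=n/4 .
\]
Thus $K_\phi=192\,n^{-3/2}/c_0$ and $\Cl=\log(3N+3)$. Take
$N=\lceil2/(K_\phi n^\kappa)^2\rceil$ and $T=2N+2$. As $n\to\infty$ we have $N\to\infty$,
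so the sample size condition eventually holds. The expression for $L$ in \eqref{eq:LN},
with $n^\kappa$, tends to $1+\log2$, so its ceiling is eventually $L=2$.

Now $\eta=1/(4n)$ and $0\le\nabla\Lh(1)\le\frac n{2N}\sum_{t\ge2}4^{-t}=\frac n{24N}$.
Starting from $\theta_0=1$, we get $\theta_1\ge1-1/(96N)$ deterministically. The printed
bound would give $\theta_1\le127/128+c\log(3N+3)/\sqrt N$, which is false for large $n$.

\subsection{The Condition $N\ge d$}
Let $n=d$, $r=3d$, $\phi(h,z;\theta)=z\theta$, $L=N=1$ and $T=2$. For a fixed unit vector
$u$, let $w_t$ equal $d\,u$ or $-d\,u$ with probability $e^{-d}/2$ each, and $0$ otherwise.
Then $\|w_t\|_{\psi_1}=\sup_{k\ge1}(d/k)e^{-d/k}\le1$. All six assumptions hold with
\[
C_\rho=B=C_\phi=\alpha=\beta=L_\Dc=\sigma_0=1,\quad\rho=\tfrac12,\quad\sigma=d,\quad K=1/d,
\]
and with any $D_\phi>0$. Choose $D_\phi$ so that the logarithm in the formula for $L$
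vanishes. Since $K^2\Cl^2d/\alpha^2=\log^2(3d+3)/d\to0$, the printed sample size condition
holds for large $d$.

Here $\Lh(\theta)=\frac12\|w_1-\theta\|^2$, so the iterates converge to $w_1$. With
probability $e^{-d}$ the limiting error is $d$. For large $d$, this exceeds the printed
error $c\sqrt d\log(3d+3)$, while $e^{-d}$ exceeds the permitted failure probability
$2p_0+e^{-100d}\log3$.

\end{document}
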